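\documentclass[12pt]{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\alphab}{\boldsymbol{\alpha}}
\newcommand{\onevec}{\boldsymbol{1}}

\title{Exact Shapley Values for Product-Kernel Methods\\ from a Single In-Place Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley values are a standard way of explaining a prediction, but computing them exactly requires structure in the model. Mohammadi, Chau and Muandet showed that product kernels have enough structure: all $d$ Shapley values of a model with $n$ terms can be found in $O(d^2n)$ operations, without the instability of polynomial division. Their proof combines a forward and a backward table of symmetric polynomials. A later proof uses the Beta integral and Gauss--Legendre quadrature. We give a proof that needs none of these. One recurrence overwrites the $d$ Shapley weights with the $d$ required leave-one-out sums, and it is verified by a two-line induction based on $s+z_t=(s+z_j)+(z_t-z_j)$. The argument covers all real kernel values, uses no division once the weights are tabulated, and needs $O(d)$ working memory. For nonnegative kernels it also gives an explicit rounding-error bound. The results for the Maximum Mean Discrepancy (MMD) and the Hilbert--Schmidt Independence Criterion (HSIC) follow as special cases.
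\end{abstract}

\section{Introduction}

The Shapley value \citep{shapley} divides the worth of a coalition among its members, and in machine learning it is used to divide a prediction among the input features \citep{shap}. Its definition involves every subset of the features, so practical methods either approximate it or exploit the form of the model. Tree ensembles admit exact algorithms \citep{treeshap,lineartreeshap}, while RKHS-SHAP \citep{rkhsshap} gives estimates for general kernel methods. For product kernels, \citet{pkex} proved that exact computation is possible. When a feature is removed by setting its kernel factor to one, each Shapley value is a weighted sum of elementary symmetric polynomials (ESPs) in the other factors, and their algorithm PKeX-Shapley evaluates all $d$ of them in $O(d^2n)$ time.

The formula follows quickly from the definition. The difficulty is to share work among $d$ sums, each of which omits a different factor, without introducing cancellation. The obvious way to share work is to expand the product of all the factors and divide one out at a time, as TreeSHAP does. This achieves the operation count, but it can amplify rounding errors exponentially (Appendix~\ref{apx:division}). \citet{pkex} therefore split each product into a prefix and a suffix, absorb the Shapley weights into the suffix, and combine two tables built in opposite directions. The shortest stable alternative that we know of is QuadraSHAP \citep{quadrashap}; see \citet{treegrad} and \citet{quadtree} for the same approach on trees. It converts each sum into the integral of \citet{owen}, appeals to the exactness of Gauss--Legendre quadrature, and solves a scalar leave-one-out problem at every node.

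We prove the theorem with one recurrence on one row of $d$ numbers. The row initially holds the Shapley weights, the factors are absorbed one at a time, and at the end the row holds the $d$ sums. The reason is that, when a new factor arrives, the sum omitting an old factor differs from the sum omitting the new one by a multiple of a number already in the row. Appendix~\ref{apx:proofs} contains the whole argument, and it invokes no outside result.

The ingredients have a history. Treating the Shapley weights as a linear functional on polynomials follows \citet{lineartreeshap}. One branch of our recurrence is the first stage of the Vandermonde solver of \citet{bp}, and up to reindexing it is also the suffix recursion of \citet{pkex}. The other branch rests on a classical identity for the difference of two leave-one-out ESPs, versions of which were applied to product games by \citet{dehez} and \citet{wei}. Ordering the inputs to prevent cancellation goes back to the analysis of \citet{higham}. Our contribution is to see that the two branches together form a closed recurrence, which proves the whole theorem.

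\section{Background}

\paragraph{Notation.} The features are $\cD=\{1,\dots,d\}$, the training inputs are $\x^{(1)},\dots,\x^{(n)}$, and $\x$ is the instance to be explained. We write $\odot$ for the entrywise product and $\onevec$ for the all-ones vector. Empty products equal one. Time is counted in arithmetic operations and comparisons, with the kernel values given as input. Proofs are collected in Appendix~\ref{apx:proofs}.

\paragraph{Shapley value.} A value function $v:2^{\cD}\to\mathbb{R}$ assigns to feature $j$ the attribution
\begin{equation}\label{eq:shapley}
\phi_j=\sum_{\cS\subseteq\cD\setminus\{j\}}\mu(|\cS|)\,\bigl(v(\cS\cup\{j\})-v(\cS)\bigr),
\qquad
\mu(q)=\frac{q!\,(d-q-1)!}{d!}.
\end{equation}
The weights can be tabulated in $O(d)$ time from
\begin{equation}\label{eq:weights}
\mu(0)=\frac1d,\qquad \mu(q)=\frac{q}{d-q}\,\mu(q-1)\quad(1\le q\le d-1).
\end{equation}

\paragraph{Elementary symmetric polynomials.} Let $\cZ=(z_1,\dots,z_d)$ be a list of numbers, with repetitions allowed, and let $\cZ_{-j}$ be the list with its $j$th entry deleted. Its ESPs and power sums are
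\[
e_q(\cZ_{-j})=\sum_{\substack{\cS\subseteq\cD\setminus\{j\}\\|\cS|=q}}\ \prod_{\ell\in\cS}z_\ell,
\qquad
p_r(\cZ_{-j})=\sum_{\ell\ne j}z_\ell^{\,r}.
\]
For a list of vectors, both are taken entrywise.

\section{Exact Shapley Values from a Single Recurrence}

This section states the theorem and gives the recurrence that proves it.

\subsection{The Product-Kernel Value Function}

Consider a model $f(\x)=\sum_{i=1}^n\alpha_i\prod_{j\in\cD}k_j(x_j,x_j^{(i)})$, and let $\z_j\in\mathbb{R}^n$ have entries $k_j(x_j,x_j^{(i)})$. Following \citet{pkex}, the value of a coalition is the output of the model after every factor outside the coalition has been set to one:
\begin{equation}\label{eq:value}
v_{\x}(\cS)=\alphab^\top\bigodot_{j\in\cS}\z_j .
\end{equation}
Subtracting the constant $\sum_i\alpha_i$, so that the empty coalition has value zero, leaves \eqref{eq:shapley} unchanged.

\subsection{Computing All Shapley Values}

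\begin{Theorem}\label{th:main}
Let $\alphab,\z_1,\dots,\z_d\in\mathbb{R}^n$ be arbitrary, and let $\cZ=(\z_1,\dots,\z_d)$.
\begin{itemize}
\item[(i)] The Shapley values of \eqref{eq:value} are
\begin{equation}\label{eq:formula}
\phi_j^{\x}=\alphab^\top\Bigl((\z_j-\onevec)\odot\sum_{q=0}^{d-1}\mu(q)\,e_q(\cZ_{-j})\Bigr),
\end{equation}
where $e_0(\cZ_{-j})=\onevec$ and $e_q(\cZ_{-j})=\frac1q\sum_{r=1}^q(-1)^{r-1}e_{q-r}(\cZ_{-j})\odot p_r(\cZ_{-j})$ for $q\ge1$.
\item[(ii)] All $d$ values can be computed exactly in $O(d^2n)$ time, which is $O(dn)$ per feature, with $O(d)$ memory besides the input. No division is needed beyond \eqref{eq:weights}.
\item[(iii)] If the $\z_j$ are nonnegative, this computation can be arranged so that the sums over $q$ in \eqref{eq:formula} are formed solely by adding and multiplying nonnegative numbers. These numbers are Shapley weights, kernel values, differences of two kernel values, and earlier results.
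\end{itemize}
\end{Theorem}

Part (i) is Theorem~3 of \citet{pkex}. Part (ii) is the conclusion that they draw from their Propositions~4 and~5, with a smaller memory bound. Part (iii) is the source of numerical stability, and Proposition~\ref{prop:rounding} makes it quantitative.

\paragraph{From the weights to the sums.} The $n$ coordinates in \eqref{eq:formula} do not interact until the final inner product. We may therefore fix one training point, regard $\cZ=(z_1,\dots,z_d)$ as a list of real numbers, and ask for
\[
\omega_j:=\sum_{q=0}^{d-1}\mu(q)\,e_q(\cZ_{-j}),\qquad j=1,\dots,d.
\]

\begin{Proposition}\label{prop:recurrence}
Start from the row $(g_1,\dots,g_d)=(\mu(d-1),\dots,\mu(0))$. In rounds $t=1,\dots,d$, update all entries simultaneously by
\begin{equation}\label{eq:rec}
g_j\ \leftarrow\
\begin{cases}
g_t+(z_t-z_j)\,g_j, & j\le t,\\[2pt]
g_j+z_t\,g_{j-1}, & j>t.
\end{cases}
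\end{equation}
The final row is $(\omega_1,\dots,\omega_d)$.
\end{Proposition}

The proof runs the same updates on the monomials $1,s,\dots,s^{d-1}$ in place of the weights. For $j<t$, entry $t$ is then $s+z_j$ times entry $j$, so the first branch multiplies entry $j$ by $(s+z_j)+(z_t-z_j)=s+z_t$. For $j>t$, entry $j$ is $s$ times entry $j-1$, so the second branch replaces one factor $s$ by $s+z_t$. Entry $t$ does not change. Thus entry $j$ collects every factor $s+z_t$ except its own.

\paragraph{Time and memory complexity.} If a round is swept from $j=d$ down to $j=1$, it can overwrite the row, because $g_{j-1}$ is read before it is changed and $g_t$ is not changed. Skipping $j=t$, the recurrence takes $d(d-1)$ multiplications and stores $d$ numbers. Repeated, zero and negative factors need no special treatment.

\paragraph{Numerical stability.} Proposition~\ref{prop:recurrence} holds for every order of the factors. If they are nonnegative and taken in increasing order, every coefficient in \eqref{eq:rec} is nonnegative. To quantify the effect we use the standard model of floating-point arithmetic: each operation multiplies its exact result by some $1+\delta$ with $|\delta|\le u<1$, and there is no overflow or underflow. The inputs and the integers $1,\dots,d$ are assumed to be floating-point numbers.

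\begin{Proposition}\label{prop:rounding}
Suppose that the kernel values are nonnegative and are sorted increasingly for each training point. Let $\psi_{ij}$ denote $(z_j-1)\omega_j$ for the $i$th training point. The values computed by \eqref{eq:weights}, \eqref{eq:rec} and \eqref{eq:formula} satisfy
\[
\bigl|\widehat\phi_j^{\x}-\phi_j^{\x}\bigr|\le\eta\sum_{i=1}^n|\alpha_i\psi_{ij}|,
\qquad \eta:=(1+u)^{5d+n+1}-1 .
\]
If the kernel values lie in $[0,1]$, as they do for Gaussian, Laplacian and Cauchy kernels, then $\sum_j|\widehat\phi_j^{\x}-\phi_j^{\x}|\le\eta\,\|\alphab\|_1$.
\end{Proposition}

\paragraph{Comparison to PKeX-Shapley.} The original proof introduces three doubly indexed families: prefix ESPs, suffix ESPs and weighted suffix sums. It convolves the first two, rearranges the resulting double sum to bring in the third, and derives a forward and a backward recurrence. Two triangular tables are then contracted once for each feature. Here there is one family and one induction. No convolution, second pass or contraction is needed, since the last row is already the answer.

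\paragraph{Comparison to QuadraSHAP.} The quadrature proof is short once Gaussian quadrature is granted. Written out in full, it needs the Beta integral, the fact that the Legendre polynomials have simple zeros inside the interval, the exactness of the associated rule and, for stability, the positivity of its weights. The nodes are in general irrational and must be computed separately. Omitting a factor at each node is a further step, done by division or logarithms, or by prefix and suffix products when a factor vanishes. Proposition~\ref{prop:recurrence} replaces all of these steps by the distributive law, and it stays within rational arithmetic on rational inputs.

\section{Explaining MMD and HSIC}

Theorem~\ref{th:main} places no condition on $\alphab$ or the $\z_j$, so it also covers the two statistics treated by \citet{pkex}. Write $k_{\cS}=\prod_{j\in\cS}k_j$. For samples $\x^{(1)},\dots,\x^{(n)}$ and $\y^{(1)},\dots,\y^{(m)}$ with $n,m\ge2$, and a function $h$ of two points, put
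\[
M(h)=\frac{\sum_{a\ne b}h(\x^{(a)},\x^{(b)})}{n(n-1)}
+\frac{\sum_{a\ne b}h(\y^{(a)},\y^{(b)})}{m(m-1)}
-\frac{2\sum_{a,b}h(\x^{(a)},\y^{(b)})}{nm}.
\]
Given an $n\times n$ kernel matrix $\mathbf{L}$ of outcomes and $\mathbf{H}=\mathbf{I}-\frac1n\onevec\onevec^\top$, put
\[
T(h)=\frac{1}{(n-1)^2}\sum_{a,b}(\mathbf{HLH})_{ba}\,h(\x^{(a)},\x^{(b)}).
\]
Their value functions are $v_{\mathrm{MMD}}(\cS)=M(k_{\cS})$ and $v_{\mathrm{HSIC}}(\cS)=T(k_{\cS})$.

\begin{Proposition}\label{prop:discrepancies}
Let $\gamma_j(\x,\x')$ denote $(z_j-1)\omega_j$ for the factors $z_\ell=k_\ell(x_\ell,x'_\ell)$. Then $\phi_j^{\mathrm{MMD}}=M(\gamma_j)$ and $\phi_j^{\mathrm{HSIC}}=T(\gamma_j)$. All $d$ attributions can be computed in $O(d^2(n+m)^2)$ and $O(d^2n^2)$ time, respectively.
\end{Proposition}

\section{Worked Example}

Take one product with factors $(2,4,6)$, an example of Dehez reproduced by \citet{wei}. The weights are $(\frac13,\frac16,\frac13)$. Multiplied by $6$, the successive rows of \eqref{eq:rec} are
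\[
(2,1,2)\ \xrightarrow{\,z_1=2\,}\ (2,5,4)\ \xrightarrow{\,z_2=4\,}\ (9,5,24)\ \xrightarrow{\,z_3=6\,}\ (60,34,24).
\]
Multiplying entry $j$ by $(z_j-1)/6$ gives the known Shapley values $(10,17,20)$, whose sum is $2\cdot4\cdot6-1$.

\section{Conclusion, Limitations, and Discussion}

The quadratic-time theorem for product kernels follows from one linear recurrence, which can be checked on monomials. The proof of Proposition~\ref{prop:recurrence} uses no property of $\mu$. Changing the initial row therefore computes any attribution of the form \eqref{eq:shapley} whose weights depend only on coalition size, including the Banzhaf value.

The order of the running time is the same as before, and we have run no numerical experiments. The rounding bound requires nonnegative kernel values and excludes underflow. The latter matters in double precision from about $d=1000$, because the smallest Shapley weight is roughly $2^{-d}$. The $d$ rounds are also sequential. Quadrature remains better suited to very large $d$, to parallel evaluation and to approximate answers.

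\begin{thebibliography}{99}

\bibitem[Bj\"orck and Pereyra(1970)]{bp}
\AA.~Bj\"orck and V.~Pereyra. Solution of Vandermonde systems of equations. \emph{Mathematics of Computation}, 24:893--903, 1970.

\bibitem[Chau et~al.(2022)]{rkhsshap}
S.~L. Chau, R.~Hu, J.~Gonz\'alez, and D.~Sejdinovic. RKHS-SHAP: Shapley values for kernel methods. In \emph{NeurIPS}, 2022.

\bibitem[Dehez(2023)]{dehez}
P.~Dehez. Cooperative product games. LIDAM Discussion Paper CORE 2023/10, 2023.

\bibitem[Higham(1987)]{higham}
N.~J. Higham. Error analysis of the Bj\"orck--Pereyra algorithms for solving Vandermonde systems. \emph{Numerische Mathematik}, 50:613--632, 1987.

\bibitem[Li et~al.(2026)]{treegrad}
W.~Li, Y.~Yu, and B.~K.~H. Low. TreeGrad-Ranker: Feature ranking via $O(L)$-time gradients for decision trees. arXiv:2602.11623, 2026.

\bibitem[Lundberg and Lee(2017)]{shap}
S.~M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In \emph{NeurIPS}, 2017.

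\bibitem[Lundberg et~al.(2020)]{treeshap}
S.~M. Lundberg et~al. From local explanations to global understanding with explainable AI for trees. \emph{Nature Machine Intelligence}, 2:56--67, 2020.

\bibitem[Mohammadi et~al.(2025)]{pkex}
M.~Mohammadi, S.~L. Chau, and K.~Muandet. Amortized linear-time exact Shapley value for product-kernel methods. arXiv:2505.16516, 2025.

\bibitem[Mohammadi et~al.(2026)]{quadrashap}
M.~Mohammadi, G.~Reznikov, P.~Sinitcyn, K.~Muandet, and S.~L. Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.

\bibitem[Owen(1972)]{owen}
G.~Owen. Multilinear extensions of games. \emph{Management Science}, 18(5):64--79, 1972.

\bibitem[Peters and Wilkinson(1971)]{pw}
G.~Peters and J.~H. Wilkinson. Practical problems arising in the solution of polynomial equations. \emph{Journal of the Institute of Mathematics and its Applications}, 8:16--35, 1971.

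\bibitem[Shapley(1953)]{shapley}
L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem[Wei and Wei(2025)]{wei}
J.~D. Wei and G.~Wei. An anchor-and-propagate scheme for certified $O(n^2)$ computation of Shapley vectors in cooperative product games. arXiv:2510.07572, revised version; first posted 2025.

\bibitem[Wettenstein et~al.(2026)]{quadtree}
R.~Wettenstein, R.~Mitchell, and P.~Yu. Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497, 2026.

\bibitem[Yu et~al.(2022)]{lineartreeshap}
P.~Yu, C.~Xu, A.~Bifet, and J.~Read. Linear TreeShap. arXiv:2209.08192, 2022.

\end{thebibliography}

\appendix
\section*{Appendix}

Section~\ref{apx:proofs} proves the results of the main text. Section~\ref{apx:newton} derives Newton's identities, which appear in Theorem~\ref{th:main}(i) but play no role in the algorithm. Section~\ref{apx:division} shows why plain polynomial division is not a substitute for the recurrence, and Section~\ref{apx:faq} answers two questions about related work.

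\section{Proofs}\label{apx:proofs}

We begin with the recurrence, on which the other results depend.

\subsection*{Proof of Proposition~\ref{prop:recurrence}}

Run \eqref{eq:rec} on polynomials in an indeterminate $s$, starting from $(1,s,\dots,s^{d-1})$. Put $P_t=(s+z_1)\cdots(s+z_t)$. We claim that after round $t$ the row is
\[
\Bigl(\ \underbrace{\frac{P_t}{s+z_1},\ \dots,\ \frac{P_t}{s+z_t}}_{t\text{ entries}},\ \
\underbrace{P_t,\ sP_t,\ \dots,\ s^{d-t-1}P_t}_{d-t\text{ entries}}\ \Bigr).
\]
This holds for $t=0$. If it holds for $t-1$, then entry $t$ is $P_{t-1}=P_t/(s+z_t)$, and round $t$ leaves it unchanged. The other entries become
\begin{align*}
P_{t-1}+(z_t-z_j)\frac{P_{t-1}}{s+z_j}&=\frac{P_t}{s+z_j} &&(j<t),\\
s^{j-t}P_{t-1}+z_t\,s^{j-t-1}P_{t-1}&=s^{j-t-1}P_t &&(j>t),
\end{align*}
as claimed. Entry $j$ of the last row is therefore $\prod_{\ell\ne j}(s+z_\ell)=\sum_{q=0}^{d-1}e_q(\cZ_{-j})\,s^{d-1-q}$.

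The updates are linear with real coefficients, so they commute with the linear map $s^{d-1-q}\mapsto\mu(q)$ on polynomials of degree less than $d$. This map sends the first row to $(\mu(d-1),\dots,\mu(0))$ and the last row to $(\omega_1,\dots,\omega_d)$. \qed

\subsection*{Proof of Theorem~\ref{th:main}}

(i) For $j\notin\cS$, equation \eqref{eq:value} gives
\[
v_{\x}(\cS\cup\{j\})-v_{\x}(\cS)=\alphab^\top\Bigl((\z_j-\onevec)\odot\bigodot_{\ell\in\cS}\z_\ell\Bigr).
\]
Substituting in \eqref{eq:shapley} and grouping the sets $\cS$ by size gives \eqref{eq:formula}. This step is the same as in \citet{pkex}. The recursion for $e_q$ is Newton's identity (Section~\ref{apx:newton}), applied entrywise.

(ii) Tabulate the weights by \eqref{eq:weights}. For each $i=1,\dots,n$, run \eqref{eq:rec} on the $i$th coordinates $z_1,\dots,z_d$ of $\z_1,\dots,\z_d$, and add $\alpha_i(z_j-1)g_j$ to a running total for each $j$. By Proposition~\ref{prop:recurrence} and \eqref{eq:formula}, the final totals are the $\phi_j^{\x}$. Each $i$ takes $d$ rounds of $O(d)$ additions, subtractions and multiplications. Only the weights, the row and the totals are stored.

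(iii) The number $\omega_j$ does not depend on the order of the other factors. For each $i$ we may thus relabel the features so that $0\le z_1\le\dots\le z_d$, and restore the labels afterwards, using $O(d\log d)$ time and $O(d)$ memory. The initial row is positive, and the coefficients $z_t$ and $z_t-z_j$ for $j\le t$ are nonnegative. Every update therefore has the form $a+cb$ with $a,b,c\ge0$. \qed

\subsection*{Proof of Proposition~\ref{prop:rounding}}

Say that a computed number \emph{carries $r$ roundings} if it equals its exact value times a factor in $[(1-u)^r,(1+u)^r]$. The exact sum of two nonnegative numbers that each carry $r$ roundings also carries $r$ roundings.

The weights computed by \eqref{eq:weights} carry $2d-1$ roundings. In an update $a+cb$, the exact values of $a,b,c$ are nonnegative, and $c$ is an input or the difference of two inputs. A round therefore adds at most three roundings: one for $c$, one for the product and one for the sum. Hence the computed $\omega_j$ carries $5d-1$ roundings, and the computed $\alpha_i(z_j-1)\omega_j$ carries $5d+2$. Summing over $i$ multiplies each term by at most $n-1$ further factors $1+\delta$. The first bound follows because $1-(1-u)^r\le(1+u)^r-1$.

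If the factors lie in $[0,1]$, then $\psi_{ij}\le0$ for all $j$. By \eqref{eq:formula}, these numbers are the Shapley values of $v(\cS)=\prod_{j\in\cS}z_j$, and Shapley values sum to $v(\cD)-v(\emptyset)$ \citep{shapley}. So $\sum_j|\psi_{ij}|=1-\prod_jz_j\le1$, and summing the first bound over $j$ gives the second. \qed

\subsection*{Proof of Proposition~\ref{prop:discrepancies}}

Both $M(k_{\cS})$ and $T(k_{\cS})$ have the form \eqref{eq:value}, with one coordinate for each pair of points in the defining sums and with the coefficient of that pair as the entry of $\alphab$. There are at most $(n+m)^2$ pairs for $M$ and $n^2$ for $T$. The matrix $\mathbf{HLH}$ is obtained in $O(n^2)$ time by centring the rows and then the columns of $\mathbf{L}$. Parts (i) and (ii) of Theorem~\ref{th:main} now give the formulas and the running times. \qed

\section{Newton's Identities}\label{apx:newton}

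We include the classical derivation for completeness. Abbreviate $e_q=e_q(\cZ_{-j})$ and $p_r=p_r(\cZ_{-j})$, and let $E(s)=\prod_{\ell\ne j}(1+z_\ell s)=\sum_qe_qs^q$. As formal power series,
\[
E'(s)=E(s)\sum_{\ell\ne j}\frac{z_\ell}{1+z_\ell s}=E(s)\sum_{r\ge1}(-1)^{r-1}p_r\,s^{r-1}.
\]
Comparing coefficients of $s^{q-1}$ gives $q\,e_q=\sum_{r=1}^q(-1)^{r-1}e_{q-r}\,p_r$.

\section{Division-Based ESP Recovery}\label{apx:division}

If only the operation count is wanted, polynomial division gives an argument about as short as ours. One computes the ESPs of the full list $\cZ$ and then, for each $j$, uses
\[
e_q(\cZ_{-j})=e_q(\cZ)-z_j\,e_{q-1}(\cZ_{-j}).
\]
This subtracts computed quantities, and it loses the stability that the prefix--suffix construction was designed to provide.

To see this, let $d\ge2$ and let every $z_\ell$ equal $1$, so that $\omega_j=1$. Put $h=\lfloor d/2\rfloor$. Suppose that $e_h(\cZ)=\binom dh$ has relative error $\varepsilon$ and that everything else is exact. For $q\ge h$, the error in $e_q(\cZ_{-j})$ is $(-1)^{q-h}\varepsilon\binom dh$. We have $\mu(q)=b_q+b_{q+1}$ with $b_q=q!\,(d-q)!/(d+1)!$, so the error in $\omega_j$ telescopes, and its absolute value is
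\[
|\varepsilon|\binom dh\,\bigl|b_h+(-1)^{d-1-h}b_d\bigr|\ \ge\ |\varepsilon|\,\frac{\binom dh-1}{d+1}.
\]
At $d=100$ the amplification exceeds $10^{26}$. By continuity the same is true for factors slightly below $1$, where the relative error in $\omega_j$ is also the relative error in the nonzero Shapley value $(z_j-1)\omega_j$. The classical remedy is to divide from both ends \citep{pw}, which requires a second recurrence, a rule for switching between the two, and an analysis of that rule.

\section{FAQ}\label{apx:faq}

\subsection*{How Does the Recurrence Differ from \citet{bp}?}

For distinct factors, Lagrange interpolation shows that the numbers $w_j=\omega_j/\prod_{\ell\ne j}(z_\ell-z_j)$ solve the Vandermonde system $\sum_jw_j(-z_j)^r=\mu(d-1-r)$ for $0\le r<d$. The Bj\"orck--Pereyra algorithm for this system begins with the second branch of \eqref{eq:rec}, and then runs a backward stage that divides by differences of the nodes. We need only the numerators $\omega_j$. The first branch of \eqref{eq:rec}, a Horner-type step, produces them in the same pass by multiplying by differences. This is why equal factors cause no difficulty.

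\subsection*{How Does It Differ from \citet{wei}?}

Wei and Wei write each Shapley value of a product game as one anchor value plus a difference of factors times an integral that omits two factors. The first branch of \eqref{eq:rec} has the same shape. They apply their identity to the full game, so the integrals still have to be estimated or computed by polynomial division. We apply it each time a factor is added. The quantity that omits both $j$ and the new factor $t$ is then the previous value of $g_j$, which is already in the row.

\end{document}
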